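\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Client Modes of Federated Learning under Arbitrary Data Heterogeneity: Global Convergence at a Sharp Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), every client restarts from a shared model in each round, and heterogeneous data make the client updates drift apart. Known global convergence guarantees for nonlinear networks require a single model that fits all clients. We determine where the updates go when no such model need exist. We study FedAvg with the logistic loss on two-layer leaky ReLU networks of any width, with both layers trained. Suppose that each client is linearly separable on its own, and that a constant fraction of the neurons start with an output weight larger than the norm of their input weights. Over $T$ rounds with step size $\tilde O(1/T)$, the client models then have average test loss $\tilde O(1/(\tau\sqrt T))$, where $\tau$ is the step size times the number of local steps. No relation between the clients is assumed, and their labels may contradict one another. On every instance without a common solution, this rate is sharp and the norm of the global model reaches order $T^{1/4}$, both up to logarithms. The error bound extends to trained backbones, nonseparable data and client sampling. The proof treats a neuron as a point of hyperbolic space and controls the total drift through an exact identity for the averaging step.
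\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} averaging (FedAvg) \cite{mcmahan} alternates between local training on the clients and parameter averaging on a server. When the clients hold different data, their updates point toward different solutions. This client drift is usually treated as an error to be bounded or corrected \cite{scaffold}.

Zhou, Zhang and Tsang \cite{zhou} asked about the destination of the drifting updates. They compared the solutions of the client objectives (client modes) with those of the FL objective (global modes). In their experiments, the client models stay close to the global model in parameter space and yet fit their own data better than it does. They also found that the low-loss regions overlap less as heterogeneity grows. Their theory concerns paths between global modes. It models the drift as Gaussian noise and does not bound the loss of a client model.

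The difficult case is the one in which the client modes do not overlap. A client can train only for a time $\tau=\eta H$, where $\eta$ is the step size and $H$ is the number of local steps. The server then mixes its progress with that of clients who may want the opposite labels. For small $\tau$, one expects every client model to stay near a compromise with large loss. This is what happens if the output layer is frozen (Section~\ref{sec:global}).

We prove that the outcome is different when the output layer is trained. Our contributions are the following.
\begin{itemize}
\item \emph{The client models reach their own modes.} If each client is separable with margin $\gamma$ and the activation has leak $\kappa$, their average error over $T$ rounds is
\[
O\Big(\frac{1}{\kappa\gamma\tau}\sqrt{\frac{\log T}{T}}\Big).
\]
The bound does not depend on the heterogeneity, the width, the dimension or the number of clients. It follows from a deterministic inequality for arbitrary data and an arbitrarily trained backbone (Theorem~\ref{thm:main}). Up to a logarithm, it persists when only two clients take part in each round (Theorem~\ref{thm:sampling}).

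\item \emph{The rate is sharp on every instance without overlap.} There the average client loss is $\tilde\Theta(1/(\tau\sqrt T))$, and the largest norm of the global model is $\tilde\Theta(T^{1/4})$. With a common separator, the loss is $\tilde O(1/(\tau T))$ and the norm is polylogarithmic (Theorem~\ref{thm:global}).

\item \emph{The drift is bounded by the algorithm itself.} Local training nearly conserves the Lorentz norm of each neuron, and averaging multiplies this norm by the mean hyperbolic cosine of the drift. The drifts of $T$ rounds therefore sum to $O(\sqrt{T\log T})$. This estimate takes the place of a heterogeneity assumption.
\end{itemize}

\section{Related Works}

\textbf{Data heterogeneity in FL.}
Analyses of general smooth nonconvex objectives give stationarity of the FL objective, typically under a bound on gradient dissimilarity \cite{scaffold}. For strongly convex objectives, the bias of the FedAvg fixed point is well understood \cite{mangold}. Global convergence is known for very wide networks that interpolate the pooled data \cite{flntk,deng,widening}, and for linear classifiers when the pooled data are separable \cite{crawshaw,zhu}. These global results all use a solution shared by the clients. We need no shared solution and no lower bound on the width.

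\textbf{Personalization and meta-learning.}
FedAvg is closely related to Reptile \cite{reptile}, and it personalizes well in practice \cite{jiang}. Convex guarantees degrade with the distance between the client optima \cite{khodak}. Collins et al.\ \cite{collins} proved that FedAvg on a two-layer linear network recovers a representation shared by the clients.

The closest antecedent of our mechanism is due to Saunshi et al.\ \cite{saunshi}. They studied Reptile on a two-layer linear network with two opposite regression tasks, each trained to convergence. Their dynamics reduce to two scalars $a$ and $b$. Local training conserves $a^2-b^2$, interpolation increases $a$, and a fourth root already appears in their growth estimate. We treat nonlinear networks, arbitrary collections of clients and short stochastic local training. No reduction to two scalars is available in this setting, and the success of local training is the statement to be proved.

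\textbf{Conservation laws and perceptron arguments.}
Gradient flow conserves the difference between the squared outgoing and incoming weights of a homogeneous neuron \cite{du}. Wojtowytsch \cite{wojtowytsch} used the associated Minkowski cone in mean-field theory. The identity in Lemma~\ref{lem:avg} is the classical formula for a center of mass in hyperbolic space \cite{galperin}, and inverse hyperbolic sines also arise in work on implicit bias \cite{woodworth}. Our way of counting errors descends from Novikoff's theorem \cite{novikoff} and its extensions to centralized leaky ReLU networks with a fixed output layer \cite{brutzkus,frei}. Those arguments follow one separator. We follow a different separator for each client and use hyperbolic geometry to pay for their disagreement.

\section{Preliminaries}

\textbf{Network.}
We consider binary labels $y\in\{-1,1\}$ and the network
\begin{equation}\label{eq:net}
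f_\theta(x)=\frac1N\sum_{i=1}^N a_i\,\sigma\big(\ip{w_i}{\phi(x)}\big),\qquad \sigma(s)=\max(s,\kappa s),\qquad 0<\kappa\le1 .
\end{equation}
The feature map satisfies $\phi(x)\in\mathbb R^d$ and $\|\phi(x)\|\le1$. The choice $\phi(x)=x$ gives a two-layer network, and a constant coordinate supplies biases. The map $\phi$ may also be a deep backbone. Unless we say that it is fixed, it may change in any way from step to step and from client to client. We write $z_i=(a_i,w_i)$ for a neuron and $\theta=(z_1,\dots,z_N)$, and we put $S(\theta)=\frac1N\sum_i\|z_i\|^2$.

\textbf{Federated learning.}
Client $k\in[K]$ has a distribution $\mathbb P_k$ and a weight $p_k>0$, with $\sum_kp_k=1$. For $\ell(s)=\log(1+e^{-s})$, the client and FL objectives are
\[
\cL_k(\theta)=\E_{\mathbb P_k}\,\ell(yf_\theta(x)),\qquad \cL(\theta)=\sum_kp_k\cL_k(\theta).
\]

\begin{definition}\label{def:overlap}
(Overlap.) For a fixed $\phi$, let $\cL^*=\inf_\theta\cL(\theta)$. The client modes \emph{overlap} if $\cL^*=0$, that is, if the sets $\{\cL_k\le\epsilon\}$ have a common point for every $\epsilon>0$.
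\end{definition}

In round $t=0,\dots,T-1$, client $k$ starts from $\theta_k^{t,0}=\theta^t$ and takes $H$ steps. Step $h$ uses a batch $\cB=\cB_k^{t,h}$. With $q=1/(1+e^{yf_\theta(x)})$, it replaces each neuron by
\begin{equation}\label{eq:step}
z_i^+=z_i+\eta\big(\ip{g_i}{w_i},\,a_ig_i\big),\qquad g_i=\E_{\cB}\big[q\,y\,\sigma'(\ip{w_i}{\phi(x)})\,\phi(x)\big],
\end{equation}
where $\sigma'(0)$ is any number in $[\kappa,1]$. This is stochastic gradient descent on both layers with the mean-field learning rate $N\eta$ \cite{mei}. The server sets $\theta^{t+1}=\sum_kp_k\theta_k^{t,H}$.

We fix any $\tau_0\ge1$ and assume that $\tau=\eta H\le\tau_0$. The positive constants $C$ and $c$ depend only on $\tau_0$ and may change from line to line.

\textbf{Performance of the client models.}
Let $\hat L_k^{t,h}$, $\hat E_k^{t,h}$ and $G_k^{t,h}$ be the means of $\ell(yf)$, $\mathbf 1\{yf\le0\}$ and $q$ on the batch $\cB_k^{t,h}$. They are evaluated at $\theta_k^{t,h}$, before the step. Put
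\[
\Avg[X]=\frac1{TH}\sum_{t<T}\sum_kp_k\sum_{h<H}X_k^{t,h},\qquad P_k^t=\eta\sum_{h<H}G_k^{t,h},\qquad P^t=\sum_kp_kP_k^t .
\]
We will often use the elementary facts
\begin{equation}\label{eq:basic}
\|g_i\|\le G\le1,\qquad \hat E\le2G,\qquad G\le\hat L,\qquad \sum_{t<T}P^t=\tau T\Avg[G].
\end{equation}

\textbf{Geometry of a neuron.}
For $z=(a,w)$ and $z'=(a',w')$, let $[z,z']=aa'-\ip{w}{w'}$ and $M(z)=[z,z]$. On the convex cone $\cC=\{z:a>\|w\|\}$, define the \emph{mass} $m$ and the distance $\rho$ by
\[
m(z)=\sqrt{M(z)},\qquad \cosh\rho(z,z')=\frac{[z,z']}{m(z)m(z')} .
\]
Thus $\rho(z,z')$ is the geodesic distance between $z/m(z)$ and $z'/m(z')$ in the hyperboloid model of hyperbolic space \cite[Ch.~3]{ratcliffe}. The step \eqref{eq:step} conserves $M$ to first order:
\begin{equation}\label{eq:cons}
M(z^+)=M(z)-\eta^2\big(a^2\|g\|^2-\ip gw^2\big).
\end{equation}

\section{Client Modes under Data Heterogeneity}

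In this section we bound the loss of the client models. We use one assumption on the initialization and one on the data.

\begin{assumption}\label{ass:init}
For some $B\ge1$, we have $S(\theta^0)\le B$, and at least $N/B$ neurons satisfy $M(z_i^0)\ge1/B$.
\end{assumption}

\begin{assumption}\label{ass:probe}
There are $\gamma\in(0,1]$, $\xi\ge0$, $J\ge1$ and unit vectors $u_k^t$ such that each sequence $t\mapsto u_k^t$ changes at most $J-1$ times, and the hinge losses
\[
\xi_k^{t,h}=\E_{\cB_k^{t,h}}\big(1-y\ip{u_k^t}{\phi(x)}/\gamma\big)_+
\]
satisfy $\Avg[\xi_k^{t,h}]\le\xi$. Here $\phi$ is the feature map in use at that step.
\end{assumption}

Assumption~\ref{ass:init} holds for some $B$ as soon as one neuron has $|a_i|>\|w_i\|$. For independent $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_d/d)$, it holds with an absolute constant $B$, except with probability $e^{-\Omega(N)}$. We regard $\theta^0$ as given.

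Assumption~\ref{ass:probe} measures how well each client could do with a linear classifier of its own. It holds for every run if $\xi$ is large enough, and it makes no comparison between clients. We can take $\xi=0$ and $J=1$ in each of the following cases:
\begin{itemize}
\item $\phi$ is fixed, and each client is separable with a margin;
\item $\phi(x)=(x,\chi(x))/\sqrt2$ for a trained, normalized network $\chi$, and each client is separable with a margin in $x$;
\item $\phi$ is a trained backbone with a nonzero constant coordinate, and each client holds a single class.
\end{itemize}

The analysis rests on two lemmas. The first shows that averaging turns drift into mass.

\begin{lemma}\label{lem:avg}
(Averaging identity.) Let $z_1,\dots,z_K\in\cC$ and $\bar z=\sum_kp_kz_k$. Then $\bar z\in\cC$ and
\[
m(\bar z)=\sum_kp_k\,m(z_k)\cosh\rho(z_k,\bar z).
\]
In particular, $\log m(\bar z)\ge\sum_kp_k\log m(z_k)+\log\cosh\big(\sum_kp_k\rho(z_k,\bar z)\big)$.
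\end{lemma}

The second gives a potential that counts the errors of a client and is Lipschitz in the same distance. Let $\beta=\kappa\gamma$. For a unit vector $u$, a number $\mu>0$ and a neuron with $a>0$, define
\[
\Psi_u(z;\mu)=\frac br\arsinh\frac r\mu,\qquad\text{where } b=\ip uw,\quad r=\max\big(|b|,\beta a/2\big).
\]
When $|b|\ge\beta a/2$, the value $\Psi_u(z;m(z))$ is the signed hyperbolic distance to the hyperplane $b=0$. The modification for small $|b|$ serves to handle nonseparable data.

\begin{lemma}\label{lem:pot}
(Client potential.) Let $z,z'\in\cC$ and $\mu,\mu'>0$.
\begin{enumerate}
\item[(i)] $|\Psi_u(z;\mu)|\le\arsinh(a/\mu)$ and $|\Psi_u(z;\mu)-\Psi_u(z;\mu')|\le|\log(\mu/\mu')|$.
\item[(ii)] $|\Psi_u(z;m(z))-\Psi_u(z';m(z'))|\le2\rho(z,z')$.
\item[(iii)] Suppose that $\mu\le2a$, $\eta\le1/2$, $\|g\|\le G\le1$, and $\ip ug\ge\beta G-\gamma\zeta$ with $\zeta\ge0$. Then $z^+=z+\eta(\ip gw,ag)$ satisfies
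\[
\Psi_u(z^+;\mu)-\Psi_u(z;\mu)\ge\frac{\eta\beta G}5-\frac{4\eta\zeta}\kappa\arsinh\frac{2a}\mu .
\]
\end{enumerate}
\end{lemma}

The lemmas combine as follows. Client $k$ sees FedAvg as its own training run, interrupted once per round by a jump to the average. Its errors raise its potential, and a jump lowers the potential by at most twice its length. The weights grow at most polynomially, so both the potential and the logarithm of the mass are $O(\log T)$. Lemma~\ref{lem:avg} then limits the total length of the jumps to $O(\sqrt{T\log T})$, and this limits the total error.

\begin{theorem}\label{thm:main}
(Convergence of the client models.) There are constants $C_1,c_1>0$, depending only on $\tau_0$, with the following property. Let $\Lambda=\log(3BT)$, and let
\begin{equation}\label{eq:Q}
Q=C_1\Big(\frac{\sqrt{\Lambda T}+J\Lambda}{\kappa\gamma}+\frac{\Lambda\tau T\xi}{\kappa^2\gamma}\Big),\qquad \eta\le\frac{c_1}{B^3\Lambda Q^2}.
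\end{equation}
Then every run of FedAvg that satisfies Assumptions~\ref{ass:init} and~\ref{ass:probe} has $\sum_{t<T}P^t\le Q$ and
\begin{equation}\label{eq:main}
\Avg[\hat E]\le\frac{2Q}{\tau T},\qquad \Avg[\hat L]\le\frac{C(B+\Lambda Q)}{\tau T},\qquad \max_{t\le T}S(\theta^t)\le C(B+\Lambda Q).
\end{equation}
\end{theorem}

The theorem is deterministic, and the batches may have any size. For fixed $B,\kappa,\gamma$ and $J\le\sqrt T$, the error and the loss are $\tilde O(\xi+1/(\tau\sqrt T))$. When also $\xi=0$, the condition on the step size is $\eta=\tilde O(1/T)$. We next state the consequence for the test loss.

\begin{definition}\label{def:sep}
(Separable clients.) The clients are \emph{separable} if $\phi$ is fixed and each client has a unit vector $u_k$ with $y\ip{u_k}{\phi(x)}\ge\gamma$ almost surely under $\mathbb P_k$. In this setting each batch is a fresh sample from $\mathbb P_k$ or is $\mathbb P_k$ itself, and we take $\xi=0$ and $J=1$ in \eqref{eq:Q}. The \emph{client risk} is $\cR_T=\E\Avg[\cL_k(\theta_k^{t,h})]$.
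\end{definition}

\begin{corollary}\label{cor:risk}
(Test loss and uploaded models.) For separable clients and a step size satisfying \eqref{eq:Q}, the expected average test error is at most $2Q/(\tau T)$, and
\[
\cR_T\le\frac{C(B+\Lambda Q)}{\tau T}.
\]
If the datasets are finite and full batches are used, the same bound holds for the uploaded models in the small-step limit. That is, for fixed $\tau$ and $T$, with $\eta=\tau/H$,
\[
\limsup_{H\to\infty}\ \frac1T\sum_{t<T}\sum_kp_k\cL_k(\theta_k^{t,H})\le\frac{C(B+\Lambda Q)}{\tau T}.
\]
\end{corollary}

Full participation is not needed. Suppose that in each round the server draws $n\ge2$ clients independently from $p$ and averages their models with equal weights. For the analysis, we let every client carry out its local run, and we make the draw independently of these runs and of the past. The quantities $P^t$ and $\Avg$ still range over all clients.

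\begin{theorem}\label{thm:sampling}
(Client sampling.) Let $\delta\in(0,1)$ and let Assumption~\ref{ass:init} hold. Take $Q$ and $\eta$ as in \eqref{eq:Q}, with $\sqrt{\Lambda T}$ replaced by $\Lambda\sqrt{T\log(4/\delta)}$ and with suitable $C_1,c_1$ depending only on $\tau_0$. Outside an event of probability at most $\delta$, every run that satisfies Assumption~\ref{ass:probe} has $\Avg[\hat E]\le2Q/(\tau T)$.
\end{theorem}

Since $K$ is arbitrary, the bound applies even when most clients are never sampled. It is therefore also a guarantee for batched Reptile with unit outer step on new tasks. All proofs are in the appendix.

\section{Global Modes under Data Heterogeneity}\label{sec:global}

We now relate the client models to the global model. By \eqref{eq:local} in the appendix,
\[
\|\theta_k^{t,h}-\theta^t\|\le CP_k^t\|\theta^t\|.
\]
For separable clients, the average relative distance between the client models and the global model is thus $O(\sqrt{\log T/T})$. The client models approach the global model in this sense while each fits its own labels, which agrees with the trajectories reported in \cite{zhou}. The next theorem shows what this requires of the global model.

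\begin{theorem}\label{thm:global}
(Overlap, rate and norm.) Consider separable clients with full participation and a step size satisfying \eqref{eq:Q}. Let $S_T^*=\max_{t\le T}S(\theta^t)$.
\begin{enumerate}
\item[(i)] The global model satisfies
\[
\E\,\frac1T\sum_{t<T}\cL(\theta^t)\le\cR_T+\frac{CQ}T\,\E S_T^* .
\]
\item[(ii)] The client risk and the norm satisfy
\[
\frac{\cL^*}{1+C\tau(B+\Lambda Q)}\le\cR_T\le\frac{C(B+\Lambda Q)}{\tau T},\qquad
\frac{cT(\cL^*-\cR_T)}{Q}\le\E S_T^*\le C(B+\Lambda Q).
\]
Hence, if the client modes do not overlap, then as $T\to\infty$ with $B,\kappa,\gamma,\tau,\cL^*$ fixed,
\[
\cR_T=\tilde\Theta\Big(\frac1{\tau\sqrt T}\Big),\qquad \E S_T^*=\tilde\Theta(\sqrt T).
\]
\item[(iii)] If the vectors $u_k$ can be chosen equal, then \eqref{eq:main} and part (i) hold with $Q$ replaced by $C\Lambda/(\kappa\gamma)$. The client and global losses are then $\tilde O(1/(\tau T))$, and $S_T^*=O(\log^2T)$.
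\end{enumerate}
\end{theorem}

Part (i) gives an alternative. Either the norm of the global model grows polynomially, or the global model itself attains small loss on all clients. Part (ii) is a lower bound for every instance without overlap. If two clients give opposite labels to a shared input of positive probability, then $\cL^*$ is bounded below uniformly in $N$. Widening the network therefore cannot improve the exponent $1/2$.

\textbf{The role of the output layer.}
Suppose that $\phi$ is fixed and that the output weights are frozen with $|a_i|\le1$, as in the model analyzed in \cite{zhou}. One round then moves each $w_i$, and hence the output, by at most $\tau$. Since $\ell$ is $1$-Lipschitz,
\[
\sum_kp_k\cL_k(\theta_k^{t,h})\ge\cL^*-\tau\qquad\text{for all } t \text{ and } h .
\]
For $\tau<\cL^*$, no number of rounds brings this loss to zero. Theorem~\ref{thm:main} thus describes an effect of training the two layers together. Drift enlarges the weights, and larger weights make the same local steps more effective.

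\section{Discussion and Future Work}

For separable clients, the drifting updates of FedAvg reach the client modes on average, whether or not those modes overlap. Passing from a common separator to contradictory clients changes the rate from $1/T$ to $1/\sqrt T$, and no degree of heterogeneity makes it worse. Without overlap, the weights of the global model must grow. These results describe the dynamics of FedAvg, and we do not claim a statistical advantage over training each client alone.

Some restrictions of the kind we impose are necessary. The point $\theta=0$ is fixed by FedAvg, and so is a ReLU network ($\kappa=0$) whose neurons are all inactive. Moreover, the first local iterate is the global model, so $\cR_T\ge\cL^*/H$. The square-root law therefore cannot continue far beyond $T=\eta^{-2}$ when $\cL^*>0$.

Four questions remain open:
\textit{i}) whether the law holds between our horizon $T\approx\eta^{-1}$ and $T\approx\eta^{-2}$, and how it relates to the sharpening observed in \cite{eos};
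\textit{ii}) what happens when every neuron starts with $|a_i|\le\|w_i\|$;
\textit{iii}) whether the result extends to several classes sharing a hidden layer, where $M$ no longer defines a convex cone;
\textit{iv}) whether the client models can compete with nonlinear classifiers of the features.

\appendices
\section{Proof}

\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
The cone is convex, so $\bar z\in\cC$. By bilinearity,
\[
m(\bar z)^2=\sum_kp_k[z_k,\bar z]=m(\bar z)\sum_kp_k\,m(z_k)\cosh\rho(z_k,\bar z).
\]
This is the identity. The inequality follows from the concavity of $\log$ and the convexity of $\log\cosh$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pot}}
\begin{proof}
Part (i) follows from $|b|\le r\le a$ and from
\[
\Big|\frac{\partial\arsinh(r/\mu)}{\partial\log\mu}\Big|=\frac r{\sqrt{\mu^2+r^2}}\le1 .
\]

The function $\Psi_u$ is given by one smooth formula on the outer region $|b|\ge\beta a/2$ and by another on the inner region $|b|\le\beta a/2$. The formulas agree on the common boundary. To bound the change of $\Psi_u$ along a smooth curve, it therefore suffices to bound the derivative of each formula on its own region.

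\textbf{For part (ii),} note that $\Psi_u(z;m(z))=\Psi_u(z/m(z);1)$. We may thus work on the hyperboloid $a=\sqrt{1+\|w\|^2}$ with $\mu=1$. In the coordinates $w$, the hyperbolic metric is $I-ww^\top/a^2$, and its inverse is $I+ww^\top$. A function $F$ therefore has squared hyperbolic gradient norm $|\nabla F|_\rho^2=\|\nabla_wF\|^2+\ip w{\nabla_wF}^2$. Direct computation gives
\[
|\nabla b|_\rho^2=1+b^2,\qquad |\nabla a|_\rho^2=a^2-1,\qquad |\nabla(b/a)|_\rho^2=\frac1{a^2}-\frac{b^2}{a^4}.
\]
On the outer region, $\Psi_u=\arsinh b$ has gradient norm $1$. On the inner region, $r=\beta a/2$ and $\Psi_u=(2/\beta)(b/a)\arsinh r$, so
\[
|\nabla\Psi_u|_\rho\le\frac{\arsinh r}r+\frac{|b|}r\cdot\frac r{\sqrt{1+r^2}}\le2 .
\]
Integration along a geodesic proves (ii).

\textbf{For part (iii),} regard $\Psi_u$ as a function of $(a,b)$ with $\mu$ fixed. Let $F(r)=\arsinh(r/\mu)/r$. Then $F(r)\ge(\mu^2+r^2)^{-1/2}$, and hence
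\[
rF'(r)=(\mu^2+r^2)^{-1/2}-F(r)\in[-F(r),0].
\]
On the outer region, $\partial_b\Psi_u=(\mu^2+r^2)^{-1/2}$ and $\partial_a\Psi_u=0$. On the inner region, $\partial_b\Psi_u=F(r)$ and $\partial_a\Psi_u=(\beta/2)\,bF'(r)$. On both regions, therefore,
\begin{equation}\label{eq:partials}
(\mu^2+r^2)^{-1/2}\le\partial_b\Psi_u\le F(r),\qquad |\partial_a\Psi_u|\le\frac\beta2\,\partial_b\Psi_u .
\end{equation}

Now traverse the segment from $z$ to $z^+$ in unit time, keeping the symbol $a$ for the initial output weight. The output weight moves with speed at most $\eta aG$, and $b$ has velocity $\eta a\ip ug$. Thus the output weight stays in $[a/2,3a/2]$, and $r$ stays in $[\beta a/4,3a/2]$. Since $\mu\le2a$, \eqref{eq:partials} gives
\[
\frac25\le a\,\partial_b\Psi_u\le\frac4\beta\arsinh\frac{2a}\mu .
\]
The derivative of $\Psi_u$ along the segment is at least
\[
\eta a\,\partial_b\Psi_u\Big(\ip ug-\frac{\beta G}2\Big)\ge\eta a\,\partial_b\Psi_u\Big(\frac{\beta G}2-\gamma\zeta\Big)\ge\frac{\eta\beta G}5-\frac{4\eta\zeta}\kappa\arsinh\frac{2a}\mu .
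\]
This proves (iii).
\end{proof}

\subsection{Norm growth and total drift}

We drop the neuron index when we follow a single neuron. By \eqref{eq:step}--\eqref{eq:cons}, one step satisfies $\|z^+-z\|\le\eta G\|z\|$ and $|M(z^+)-M(z)|\le\eta^2G\|z\|^2$. Since $P_k^t\le\tau_0$, it follows for all $h\le H$ that
\begin{equation}\label{eq:local}
\|z_k^{t,h}-z^t\|\le(e^{P_k^t}-1)\|z^t\|\le CP_k^t\|z^t\|,\qquad |M(z_k^{t,h})-M(z^t)|\le C\eta P_k^t\|z^t\|^2 .
\end{equation}
The next two lemmas use Assumption~\ref{ass:init} and make no assumption on the data.

\begin{lemma}\label{lem:norm}
(Norm growth.) Let $T'\le T$. Suppose that $\sum_{t<T'}P^t\le R$ and that $\eta R\le c$ for a sufficiently small $c$. Then
\[
\max_{t\le T'}S(\theta^t)+\eta\sum_{t<T'}\sum_kp_k\sum_{h<H}\hat L_k^{t,h}\le C(B+\Lambda R).
\]
\end{lemma}

\begin{proof}
Since $\sigma(s)=s\sigma'(s)$, we have $\frac1N\sum_ia_i\ip{g_i}{w_i}=\E_\cB[qyf]$. One step therefore gives
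\[
S(\theta^+)\le S(\theta)+4\eta\,\E_\cB[qyf]+\eta^2G\,S(\theta).
\]
We have $yf=\log((1-q)/q)$ and $\ell(yf)=-\log(1-q)$. Hence
\[
qyf+\ell(yf)=-q\log q-(1-q)\log(1-q)\le q\log\frac eq\le q\log T+\frac1T .
\]
The last inequality holds because $q\log(e/(qT))$ is largest at $q=1/T$.

Sum over the steps of a round, using $S(\theta_k^{t,h})\le CS(\theta^t)$ from \eqref{eq:local}. Then average over the clients, using the convexity of $S$. This gives
\[
S(\theta^{t+1})+4\eta\sum_kp_k\sum_h\hat L_k^{t,h}\le S(\theta^t)+C\eta P^tS(\theta^t)+4\Lambda P^t+\frac{4\tau_0}T .
\]
Let $S^*=\max_{t\le T'}S(\theta^t)$. For every $t'\le T'$, summation over $t<t'$ yields
\[
S(\theta^{t'})+4\eta\sum_{t<t'}\sum_kp_k\sum_h\hat L_k^{t,h}\le B+C\eta RS^*+4\Lambda R+4\tau_0 .
\]
Choose $c$ so that $C\eta R\le1/2$. Maximizing over $t'$ bounds $S^*$, and taking $t'=T'$ then bounds the losses.
\end{proof}

\begin{lemma}\label{lem:neuron}
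(Total drift.) Let $T'\le T$ and $R\ge1$. Suppose that $\sum_{t<T'}P^t\le R$ and that $\eta B^3\Lambda R^2\le c$ for a sufficiently small $c$. Consider any set of at least $N/(2B)$ neurons with $M(z_i^0)\ge1/B$. It contains a neuron with the following properties, after its output weight is negated throughout the run if $a^0<0$.
\begin{enumerate}
\item[(a)] The points $z^t$ for $t\le T'$ and $z_k^{t,h}$ for $t<T'$ lie in $\cC$ and satisfy $e^{-\Lambda}\le m(z)\le a\le e^{C\Lambda}$. Moreover, $m(z_k^{t,h})\ge m(z^t)/2$.
\item[(b)] The numbers $\epsilon_k^t=|\log(m(z_k^{t,H})/m(z^t))|$ satisfy $\sum_{t<T'}\sum_kp_k\epsilon_k^t\le1/4$.
\item[(c)] The drifts $\Delta^t=\sum_kp_k\rho(z_k^{t,H},z^{t+1})$ satisfy $\sum_{t<T'}\Delta^t\le C(\sqrt{\Lambda T}+\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $P^t\le\tau_0$, we may assume that $R\le\tau_0T$. Negating both $a$ and $g$ preserves the form of the update \eqref{eq:step}, so we may also assume that the chosen neuron has $a^0>0$.

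\textbf{Choice of the neuron.}
Let $D_i=\|z_i^0\|^2+\sum_{t<T'}P^t\|z_i^t\|^2$. By Lemma~\ref{lem:norm},
\[
\frac1N\sum_iD_i\le B+CR(B+\Lambda R)\le CB\Lambda R^2 .
\]
The given set therefore contains a neuron with $D_i\le D:=CB^2\Lambda R^2$, and we fix it. By \eqref{eq:local} and convexity, $\|z^{t+1}\|^2\le(1+CP^t)\|z^t\|^2$. Summing these increments and using \eqref{eq:local} again shows that every point listed in (a) has
\begin{equation}\label{eq:size}
\|z\|^2\le CD\le e^{C\Lambda}.
\end{equation}
By the choice of $c$, we can make $\eta BD$ smaller than any prescribed constant.

\textbf{The neuron stays in the cone.}
We prove by induction that $z^t\in\cC$ and $M(z^t)\ge1/(2B)$ for all $t\le T'$. This is true for $t=0$. Suppose that it holds up to some $t<T'$. For $s\le t$ and all $k$ and $h$, \eqref{eq:local} and \eqref{eq:size} give
\[
\Big|\frac{M(z_k^{s,h})}{M(z^s)}-1\Big|\le C\eta BP_k^s\|z^s\|^2\le C\eta BD\le\frac12 .
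\]
A step from a point of $\cC$ has $a^+\ge(1-\eta)a>0$. Hence all the points $z_k^{s,h}$ lie in $\cC$. The same estimate gives $\epsilon_k^s\le C\eta BP_k^s\|z^s\|^2$, so by the definition of $D_i$,
\[
\sum_{s\le t}\sum_kp_k\epsilon_k^s\le C\eta BD\le\frac14 .
\]
Lemma~\ref{lem:avg}, applied in rounds $0,\dots,t$, now shows that $z^{t+1}\in\cC$ and that
\begin{equation}\label{eq:budget}
\log m(z^{t+1})\ge\log m(z^0)-\frac14+\sum_{s\le t}\log\cosh\Delta^s .
\end{equation}
In particular, $M(z^{t+1})\ge e^{-1/2}/B\ge1/(2B)$. This completes the induction and proves (b). Every point listed in (a) has $M\ge1/(4B)\ge e^{-2\Lambda}$, so (a) follows as well.

\textbf{The drift.}
By \eqref{eq:budget} and (a), we have $\sum_{t<T'}\log\cosh\Delta^t\le C\Lambda$. The function $v\mapsto\operatorname{arcosh}(e^v)$ vanishes at zero, and its derivative is
\[
\Big(1+\frac1{e^{2v}-1}\Big)^{1/2}\le1+\frac1{\sqrt{2v}} .
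\]
Hence $\Delta\le\log\cosh\Delta+\sqrt{2\log\cosh\Delta}$ for all $\Delta\ge0$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We take $C_1\ge1$, so that $Q\ge1$. Suppose that $\sum_{t<T}P^t>Q$, and let $T'$ be the first index with $\sum_{t<T'}P^t>Q$. This sum is at most $R=(1+\tau_0)Q$. If $c_1$ is small enough, then $\eta\le1/2$ and Lemma~\ref{lem:neuron} applies. Fix the neuron that it provides, and write $m_t=m(z^t)$.

Consider step $h$ of client $k$ in round $t$, and let $u=u_k^t$. Every example satisfies
\[
y\ip u{\phi(x)}\ge\gamma-\gamma\big(1-y\ip u{\phi(x)}/\gamma\big)_+ .
\]
Multiply by $q\sigma'$, which lies between $\kappa q$ and $1$, and average over the batch. This gives
\begin{equation}\label{eq:force}
\ip ug\ge\beta G_k^{t,h}-\gamma\xi_k^{t,h}.
\end{equation}
If $a$ and $g$ were negated, we negate every $u_k^t$ as well, and \eqref{eq:force} is preserved.

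By Lemma~\ref{lem:neuron}(a), every local iterate has $m_t\le2a$ and $\arsinh(2a/m_t)\le C\Lambda$. Apply Lemma~\ref{lem:pot}(iii) with $\mu=m_t$ to each step of the round:
\[
\Psi_u(z_k^{t,H};m_t)-\Psi_u(z^t;m_t)\ge\frac\beta5P_k^t-\frac{C\Lambda\eta}\kappa\sum_h\xi_k^{t,h}.
\]
Use Lemma~\ref{lem:pot}(i) to replace $m_t$ by $m(z_k^{t,H})$ in the first term. Then use Lemma~\ref{lem:pot}(ii) to pass to $z^{t+1}$. We obtain
\[
\Psi_u(z^{t+1};m_{t+1})-\Psi_u(z^t;m_t)\ge\frac\beta5P_k^t-\frac{C\Lambda\eta}\kappa\sum_h\xi_k^{t,h}-\epsilon_k^t-2\rho(z_k^{t,H},z^{t+1}).
\]

Sum over $t<T'$. The left side telescopes on each of the at most $J$ intervals on which $u_k^t$ is constant. Each interval contributes at most $C\Lambda$, by Lemma~\ref{lem:pot}(i) and Lemma~\ref{lem:neuron}(a). Averaging over $k$ gives
\begin{equation}\label{eq:final}
\frac\beta5\sum_{t<T'}P^t\le CJ\Lambda+\frac{C\Lambda\tau T\xi}\kappa+\sum_{t<T'}\sum_kp_k\epsilon_k^t+2\sum_{t<T'}\Delta^t .
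\end{equation}
By Lemma~\ref{lem:neuron}(b) and (c), this implies $\sum_{t<T'}P^t\le(C/C_1)Q$, where $C$ does not depend on $C_1$. Taking $C_1\ge C$ contradicts the choice of $T'$.

Thus $\sum_{t<T}P^t\le Q$. The error bound in \eqref{eq:main} follows from \eqref{eq:basic}. The other two bounds follow from Lemma~\ref{lem:norm} with $T'=T$ and $R=Q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}
\begin{proof}
Theorem~\ref{thm:main} applies almost surely. Given the past, $\hat L_k^{t,h}$ and $\hat E_k^{t,h}$ are unbiased estimates of the test loss and the test error of $\theta_k^{t,h}$. Taking expectations in \eqref{eq:main} proves the first claim.

For the second claim, take a sequence $H\to\infty$ that attains the limit superior. Interpolate each of the $KT$ local runs linearly on $[0,\tau]$. All neurons satisfy $\|z\|\le e^{\tau T}\|z^0\|$, so these paths are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly. We may also assume that the piecewise constant slopes $\sigma'(\ip{w_i}{\phi(x_j)})$ converge weak-$*$ in $L^\infty$ to functions $\pi_{ij}$, for every neuron $i$ and example $j$.

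The update is linear in the slopes, and its other factors converge uniformly. Each limit path therefore satisfies $\dot z_i=(\ip{g_i}{w_i},a_ig_i)$ almost everywhere, where $g_i$ is computed with the slopes $\pi_{ij}$.

Let $v_{ij}=\ip{w_i}{\phi(x_j)}$ along the limit path. Almost everywhere on $\{v_{ij}\ne0\}$, we have $\pi_{ij}=\sigma'(v_{ij})$. Almost everywhere on $\{v_{ij}=0\}$, the Lipschitz functions $v_{ij}$ and $\sigma(v_{ij})$ have derivative zero. Hence $\sigma(v_{ij})=\pi_{ij}v_{ij}$ and $\frac d{ds}\sigma(v_{ij})=\pi_{ij}\dot v_{ij}$ almost everywhere. It follows that
\[
\frac d{ds}\cL_k=-\frac1N\sum_i\big(\dot a_i\ip{g_i}{w_i}+a_i\ip{g_i}{\dot w_i}\big)=-\frac1N\sum_i\|\dot z_i\|^2\le0 .
\]
The loss at the end of each limit path is thus at most its time average, which is the limit of $\frac1H\sum_h\cL_k(\theta_k^{t,h})$. Condition \eqref{eq:Q} holds for all large $H$, so the first claim completes the proof.
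\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}
\begin{proof}
Let $U=\sqrt{T\log(4/\delta)}$. We use the maximal Azuma--Hoeffding inequality in the following form. If $T$ martingale differences are bounded in absolute value by $A$, then with probability at least $1-\delta/4$, all their partial sums are at most $\sqrt2AU$.

Let $k_1,\dots,k_n$ be the clients drawn in round $t$, and put
\[
\tilde P^t=\frac1n\sum_jP_{k_j}^t,\qquad \tilde\Delta^t=\frac1n\sum_j\rho(z_{k_j}^{t,H},z^{t+1}).
\]
With probability at least $1-\delta/4$, all partial sums of $\tilde P^t-P^t$ are at most $CU$. On this event, if $T'$ is the first index with $\sum_{t<T'}P^t>Q$, then $\sum_{t<T'}(P^t+\tilde P^t)\le CQ$.

\textbf{The sampled clients.}
The proofs of Lemmas~\ref{lem:norm} and~\ref{lem:neuron} use the averaging weights only within a single round. They therefore apply with the sample frequencies as averaging weights. In the definition of $D_i$, use $P^t+\tilde P^t$ in place of $P^t$. Then Lemma~\ref{lem:neuron}(b) holds both for the sample frequencies and for $p$, and part (c) holds for $\tilde\Delta^t$. Part (a) holds for all clients, sampled or not, because the estimate for a local iterate uses only $P_k^t\le\tau_0$ and the bounds on $z^t$.

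In particular, the endpoints $z_k^{t,H}$ of the chosen neuron have pairwise distances at most $C_2\Lambda$, since $\cosh\rho(z,z')\le2aa'/(m(z)m(z'))$. The constant $C_2$ depends only on $\tau_0$.

\textbf{From the sample to all clients.}
Let $I$ be the set of neurons with $M(z_i^0)\ge1/B$, with signs normalized so that $a_i^0>0$. For $i\in I$, write $z_k$ for the endpoint of neuron $i$ on client $k$ in round $t$. If these endpoints all lie in $\cC$ and have pairwise distances at most $C_2\Lambda$, put
\[
X_i^t=\frac1n\sum_j\sum_kp_k\rho(z_k,z_{k_j})-\frac1{n(n-1)}\sum_{j\ne l}\rho(z_{k_j},z_{k_l}).
\]
Otherwise put $X_i^t=0$. The endpoints are determined before the draw. Hence the $X_i^t$ are martingale differences in $t$, bounded by $C_2\Lambda$.

Call $i$ bad if some partial sum of the $X_i^t$ exceeds $\sqrt2C_2\Lambda U$. Each $i$ is bad with probability at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$, at most half of $I$ is bad.

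Suppose that both events occur, that Assumption~\ref{ass:probe} holds, and that the index $T'$ exists. Choose the neuron of Lemma~\ref{lem:neuron} among the at least $N/(2B)$ neurons of $I$ that are not bad. Two uses of the triangle inequality give
\[
\Delta^t\le\frac1n\sum_j\sum_kp_k\rho(z_k,z_{k_j})+\tilde\Delta^t\le X_i^t+3\tilde\Delta^t .
\]
Thus $\sum_{t<T'}\Delta^t\le C\Lambda U$. The derivation of \eqref{eq:final} does not use how $z^{t+1}$ is formed, so that inequality still holds. For large $C_1$, it contradicts the choice of $T'$. Hence $\sum_{t<T}P^t\le Q$, and \eqref{eq:basic} gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
For two neurons and any input,
\[
|a'\sigma(\ip{w'}{\phi})-a\sigma(\ip w{\phi})|\le|a'-a|\,\|w'\|+|a|\,\|w'-w\| .
\]
With \eqref{eq:local}, this gives $|f_{\theta_k^{t,h}}(x)-f_{\theta^t}(x)|\le CP_k^tS(\theta^t)$. Since $\ell$ is $1$-Lipschitz, averaging over $t$, $k$ and $h$ yields
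\begin{equation}\label{eq:compare}
\cL^*\le\frac1T\sum_{t<T}\cL(\theta^t)\le\Avg[\cL_k(\theta_k^{t,h})]+\frac{CS_T^*}T\sum_{t<T}P^t .
\end{equation}

\textbf{For part (i),} insert $\sum_tP^t\le Q$ in \eqref{eq:compare} and take expectations.

\textbf{For part (ii),} the upper bounds come from Theorem~\ref{thm:main} and Corollary~\ref{cor:risk}. The lower bound on $\E S_T^*$ is a rearrangement of (i). For the lower bound on $\cR_T$, note that $\frac1T\sum_tP^t\le\tau\Avg[\hat L]$ by \eqref{eq:basic}, and that $S_T^*\le C(B+\Lambda Q)$ almost surely. Taking expectations in \eqref{eq:compare} gives
\[
\cL^*\le\cR_T+C\tau(B+\Lambda Q)\,\cR_T .
\]
The asymptotic statements follow because $Q=\Theta(\sqrt{T\log T})$ and $\cR_T\to0$.

\textbf{For part (iii),} let $u$ be the common separator. Take the neuron of Lemma~\ref{lem:neuron} with $T'=T$ and $R=Q$, and normalize signs as in the proof of Theorem~\ref{thm:main}. Put $b^t=\ip u{w^t}$. By \eqref{eq:force}, each local step increases $\ip uw$ by at least $\eta\beta G_k^{t,h}a_k^{t,h}$. Also, $a_k^{t,h}\ge(1-\eta)^Ha^t\ge e^{-2\tau_0}a^t$. Averaging is linear, so
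\[
b^{t+1}-b^t\ge c\beta P^ta^t .
\]
By \eqref{eq:local} and $z^t\in\cC$, both $|b^t|$ and $|b^{t+1}|$ are at most $Ca^t$. With $\mu=e^{-\Lambda}\le a^t$, the mean value theorem gives
\[
\arsinh(b^{t+1}/\mu)-\arsinh(b^t/\mu)\ge c\beta P^t .
\]
The left side telescopes to at most $C\Lambda$, by Lemma~\ref{lem:neuron}(a). Hence $\sum_{t<T}P^t\le C\Lambda/\beta$. The claimed bounds now follow from \eqref{eq:basic}, from Lemma~\ref{lem:norm} with $R=\min(Q,C\Lambda/\beta)$, and from \eqref{eq:compare}.
\end{proof}

\end{document}
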